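\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\law}{\stackrel{{\rm law}}{\longrightarrow}}

\title{The optimal rate for conformalizing ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformalizing Bayesian ridge regression makes its predictions valid for all IID data.
  Burnaev and Vovk showed that, when the Gaussian model is correct,
  the standard way of doing so moves the end-points of the prediction interval
  by an amount of order $n^{-1/2}$, where $n$ is the number of observations.
  We show that the best possible order, in the same sense of convergence in law, is $n^{-1}$.
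  It is attained at every significance level by a single conformal predictor,
  whose conformity scores are computed by a parking (linear probing) algorithm.
  We find the limit law, whose tail is of order $t^{-1/2}$,
  and prove a finite-sample bound that also covers kernel ridge regression.
  A matching lower bound shows that, over any interval of significance levels,
  neither the rate nor the tail exponent can be improved
  by any conformal predictor,
  or by any predictor that is exactly valid under the IID assumption.
\end{abstract}

\section{Introduction}

This paper asks how close a conformal predictor can come to Bayesian ridge regression (BRR)
when the assumptions of the latter hold.
Burnaev and Vovk \cite{BV} studied one such predictor, conformalized ridge regression (CRR).
They proved that the differences between its end-points and those of BRR,
multiplied by $\sqrt n$, are asymptotically Gaussian.

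There is a good reason to expect the rate $n^{-1/2}$ to be final.
Treat each of the $n$ observations in turn as the test one.
At significance level $\epsilon$, a conformal predictor makes at most $\epsilon n$ errors,
whereas the number of errors made by BRR fluctuates around $\epsilon n$ on the scale $\sqrt n$.
The two predictors must therefore disagree, on average, on at least about $\sqrt n$ observations.
This argument, however, does not say how the disagreement is shared among the test objects.
CRR shares it evenly.
We will see that almost all of it can be passed to a vanishing fraction of the objects,
so that the interval for a typical object moves only by an amount of order $1/n$.

Section~\ref{sec:BRR} recalls BRR,
and Section~\ref{sec:PRR} defines our conformal predictor, ``parked ridge regression''.
The main results are stated and discussed in Section~\ref{sec:results}.
They are a limit theorem at the rate $1/n$ under the assumptions of \cite{BV},
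a non-asymptotic upper bound for arbitrary designs and kernels,
and a lower bound of the same order.
Together the two bounds show that parked ridge regression is optimal, to within a constant factor,
for all concave loss functions at once.
Section~\ref{sec:details} collects the combinatorial properties of the predictor,
and Sections~\ref{sec:upper} and~\ref{sec:lower} contain the proofs.

The theorem of \cite{BV} was extended to predictive distributions,
again at the rate $n^{-1/2}$, by Vovk et al.\ \cite{VSMX},
and the kernel case was studied empirically by Burnaev and Nazarov \cite{BN}.
Other bounds on the distance between conformal and oracle intervals,
such as those of \cite{LGRTW,YHG}, are not faster than $n^{-1/2}$.
Lower bounds of order $n^{-1/2}$ per prediction are given by Areces et al.\ \cite{ACDK}
for the error in training-conditional coverage
and by Gui, Barber, and Ma \cite{GBM} for disagreement with an oracle.
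They are minimax bounds on expectations, and so do not conflict with our results;
their counterpart here is the case $q=1$ of Corollary~\ref{cor:concave}.
We know of no earlier conformal predictor that approximates BRR faster than $n^{-1/2}$.

Our tools come from other areas.
The parking algorithm is classical \cite{KW,Knuth},
and the limit law that we obtain is known as that of a displacement in a full hash table \cite{Janson}.
The exponent $1/2$ is familiar from the extra head problem
and from one-dimensional Poisson matching \cite{Liggett,HP,HPPS};
our lower bound adapts the counting argument in the proof of Theorem~2 of \cite{HPPS}.
Objects were used as a source of auxiliary randomness inside a conformity measure
by Bian and Barber \cite{BB}.
Our contribution is to treat conformalizing as a matching problem
and to solve it in the form that prediction requires.
The points to be matched are dependent, they all move with the postulated label,
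and the test observation has to be matched well for all postulated labels simultaneously.

\section{Bayesian ridge regression}
\label{sec:BRR}

There are $n\ge3$ observations $(x_i,y_i)\in\mathbb{R}^p\times\mathbb{R}$.
The first $n-1$ form the training sequence, and the label $y_n$ of the test object $x_n$ is to be predicted.
The \emph{Bayesian model} with parameters $\sigma,a>0$ is
\begin{equation}\label{eq:model}
  y_i=w\cdot x_i+\xi_i,
  \qquad
  w\sim N(0,(\sigma^2/a)I_p),
  \quad
  \xi_i\sim N(0,\sigma^2),
\end{equation}
where $w,\xi_1,\ldots,\xi_n$ are independent of each other and of the objects.
Let $X$ be the $n\times p$ matrix of all objects, let $Y$ be the vector of all labels, and set
\[
  M:=(I_n+XX'/a)^{-1}=I_n-X(X'X+aI_p)^{-1}X'.
\]
Given $X$, we have $Y\sim N(0,\sigma^2M^{-1})$.
The \emph{standardized residual}
\[
  e_i:=\frac{(MY)_i}{\sigma\sqrt{M_{ii}}}
\]
is $y_i$ centred and scaled by its conditional mean and standard deviation given the other labels.
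The vector of these residuals is distributed as $N(0,R)$,
where $R_{ij}:=M_{ij}/\sqrt{M_{ii}M_{jj}}$.

The predictive distribution of $y_n$ is $N(\hat y_n,s^2)$,
where $\hat y_n$ is the ridge regression prediction and $s:=\sigma/\sqrt{M_{nn}}$.
We always write a postulated label as $y=\hat y_n+sz$.
Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density,
and let $G(v):=2(1-\Phi(v))$ for $v\ge0$; recall that $G(v)\le e^{-v^2/2}$.
The \emph{Bayesian p-value} of $y$ is $\beta^y:=G(|z|)$,
and at significance level $\epsilon\in(0,1)$ BRR outputs
\[
  B^\epsilon:=\{y\mid\beta^y>\epsilon\}=(B_*,B^*)=(\hat y_n-s\zeta,\ \hat y_n+s\zeta),
  \qquad
  \zeta:=G^{-1}(\epsilon).
\]

The objects will enter our finite-sample bounds only through the largest eigenvalue $\lambda$ of $R$.
It does not depend on their order and satisfies (see Appendix~\ref{app:computations})
\begin{equation}\label{eq:lambda}
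  1\le\lambda\le2p+2,
  \qquad
  \lambda\le\frac{1}{\min_iM_{ii}}\le1+\frac{\max_i\|x_i\|^2}{a}.
\end{equation}
Kernel ridge regression, with its Gaussian process model,
is obtained by replacing $XX'$ with a kernel matrix $(\mathcal{K}(x_i,x_j))$,
and $\|x_i\|^2$ with $\mathcal{K}(x_i,x_i)$.

\section{Parked ridge regression}
\label{sec:PRR}

A \emph{conformity measure} maps $n$ observations to scores $\alpha_1,\ldots,\alpha_n$
so that permuting the observations permutes the scores in the same way.
Let $\alpha^y_i$ be the scores obtained when $y_n$ is replaced by $y$.
The corresponding \emph{conformal predictor} outputs
\begin{equation}\label{eq:Gamma}
  \Gamma^\epsilon:=\{y\mid p^y>\epsilon\},
\end{equation}
where $p^y:=|\{i\mid\alpha^y_i\le\alpha^y_n\}|/n$.

Our conformity measure uses a row of $n$ \emph{slots}, numbered $1,\ldots,n$ and initially free.
Order the objects lexicographically, and suppose that they are distinct.
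\begin{enumerate}
\item
  Observation $i$ \emph{prefers} slot $k_i:=\lceil nG(|e_i|)\rceil$.
\item
  The observations form a queue.
  Those preferring slot~1 come first, in decreasing order of $|e_i|$,
  with ties broken by the order of their objects.
  The others follow in the order of their objects.
\item
  Each observation in turn takes the smallest free slot that is at least $k_i$.
  If there is none, it \emph{moves backward} and takes the largest free slot.
\item
  The score $\alpha_i$ is the slot taken by observation $i$.
\end{enumerate}
If the objects are not distinct, we set $\alpha_i:=-|e_i|$.
The resulting conformal predictor is \emph{parked ridge regression} (PRR).
For distinct objects the scores are a permutation of $1,\ldots,n$, and so $p^y=\alpha^y_n/n$.
We write $C_*$ and $C^*$ for the infimum and supremum of its prediction set.

IID objects with a nonatomic distribution are distinct almost surely.
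If there are atoms, we append to each object an independent uniform random number,
which is used only for ordering.
Thus we may and will assume that the objects are distinct.

\begin{remark}
  A conformal predictor without ties has to hand out each of the p-values $1/n,\ldots,n/n$ exactly once.
  In PRR every observation asks for its own Bayesian p-value, rounded up.
  One that arrives when a proportion $u<1$ of the slots is taken
  will typically find a free slot within a bounded distance.
  It is important that the queue is ordered by the objects:
  the place of the test observation in it then hardly depends on the postulated label.
  The exception for slot~1 deals with labels so remote that they distort all residuals.
\end{remark}

The construction does not use the numbering of the observations,
so the validity of conformal predictors (\cite{VGS}, Proposition~2.3) applies.

\begin{proposition}
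  For all IID observations and all $\epsilon\in(0,1)$,
  PRR satisfies $\Prob(y_n\in\Gamma^\epsilon)\ge1-\epsilon$.
\end{proposition}

Our lower bound covers a second class of predictors as well.
An \emph{exactly valid predictor} is any measurable rule, possibly randomized,
that computes numbers $p^y\in[0,1]$ from the training sequence and $x_n$
in such a way that $p^{y_n}$ is uniform on $[0,1]$ whenever the observations are IID.
Its prediction sets are again given by \eqref{eq:Gamma}.
All smoothed conformal predictors \cite{VGS} are exactly valid.
The smoothed version of PRR has $p^y=(\alpha^y_n-1+\theta)/n$, where $\theta$ is uniform on $[0,1]$.

\section{Main results}
\label{sec:results}

For the limit theorem we fix $p$, $\sigma$, $a$, and $\epsilon$
and make the assumptions of \cite{BV}, in which $w$ need not follow the prior:
\begin{description}
\item[(A1)] The objects $x_1,x_2,\ldots$ are IID.
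\item[(A2)] The matrix $\Expect(x_1x_1')$ is finite and invertible.
\item[(A3)] $w$ is an arbitrary random vector independent of the objects.
\item[(A4)] $y_i=w\cdot x_i+\xi_i$, where the $\xi_i$ are IID $N(0,\sigma^2)$
  and independent of $w$ and the objects.
\end{description}

\begin{theorem}\label{thm:limit}
  Under (A1)--(A4), the prediction set of PRR is an interval with probability tending to one, and
  \begin{align*}
    \frac{2\varphi(\zeta)}{\sigma}\,n\,(C^*-B^*)-(\epsilon n-\lfloor\epsilon n\rfloor)&\law D,\\
    \frac{2\varphi(\zeta)}{\sigma}\,n\,(B_*-C_*)-(\epsilon n-\lfloor\epsilon n\rfloor)&\law D,
  \end{align*}
  where
  \begin{equation}\label{eq:D}
    \Prob(D=d)=\sum_{l>d}\frac{l^{l-2}e^{-l}}{l!},
    \qquad d=0,1,2,\ldots.
  \end{equation}
\end{theorem}

The limit law depends neither on $\epsilon$ nor on the distribution of the objects.
It has $\Prob(D=0)=1/2$ and $\Prob(D\le2)\approx0.70$.
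In the same units and for $\epsilon=0.05$,
the theorem of \cite{BV} gives CRR an asymptotic standard deviation of about $0.3\sqrt n$.
On the other hand, $D$ has a heavy tail: by Stirling's formula,
\[
  \Prob(D>t)\sim\frac{4}{3\sqrt{2\pi t}}
  \qquad(t\to\infty).
\]

The next two theorems show that a tail of this order
is attained in finite samples and cannot be avoided.
For a predictor with prediction sets $\Gamma^\epsilon$ let
\[
  \Delta_\epsilon:=N(\hat y_n,s^2)(\Gamma^\epsilon\triangle B^\epsilon),
  \qquad
  \delta_\epsilon:=\sup\{|\beta^y-\epsilon|\mid y\in\Gamma^\epsilon\triangle B^\epsilon\},
\]
with $\sup\emptyset:=0$.
Thus $\Delta_\epsilon$ is the predictive probability of disagreement with BRR.
The Lebesgue measure of $\Gamma^\epsilon\triangle B^\epsilon$ is at least $\sqrt{2\pi}\sigma\Delta_\epsilon$,
so for intervals a lower bound on $\Delta_\epsilon$ is also one on the total shift of the end-points.
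Conversely, if $\delta_\epsilon$ is small, both end-points are shifted by $O(s\delta_\epsilon)$.

In the rest of this section we assume:
\begin{description}
\item[(B)] The objects are $n$ given distinct points taken in uniformly random order,
  and the labels follow the Bayesian model \eqref{eq:model} or its kernel version.
\end{description}
IID objects are covered by conditioning on the set $\{x_1,\ldots,x_n\}$.

\begin{theorem}\label{thm:upper}
  For each $\epsilon_0>0$ there is a constant $K$ such that, under (B),
  PRR satisfies, for all $\epsilon\in[\epsilon_0,1)$,
  \begin{align*}
    \Prob(n\Delta_\epsilon>t)&\le K\sqrt{\lambda/t}\qquad(t\ge1),\\
    \Prob(n\delta_\epsilon>t)&\le K\sqrt{\lambda/t}\qquad(1\le t\le n/\ln n).
  \end{align*}
  The same is true for the smoothed version of PRR.
\end{theorem}

By \eqref{eq:lambda}, the rate $1/n$ holds for fixed $p$ with no moment conditions on the objects.
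It holds in any dimension if the leverages $1-M_{ii}$ are bounded away from~1,
and it holds for every bounded kernel when $a$ is fixed.
In all these cases the coverage probability of PRR,
conditional on the training sequence and the test object,
is $1-\epsilon+O(1/n)$ in probability.
Non-asymptotic bounds and kernels are the two directions of research proposed in \cite{BV};
Theorem~\ref{thm:upper} treats both, with PRR in place of CRR.

\begin{theorem}\label{thm:lower}
  For each $\Lambda\ge1$ there are constants $c>0$ and $t_0\ge1$ with the following property.
  Assume (B) with $\lambda\le\Lambda$,
  and let $\epsilon$ be uniformly distributed on an interval $\mathcal{E}\subseteq(0,1)$,
  independently of everything else.
  Then every conformal predictor and every exactly valid predictor satisfies
  \[
    \Expect\min(n\Delta_\epsilon,t)\ge c\sqrt t
    \qquad
    (t_0\le t\le n|\mathcal{E}|/4).
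  \]
\end{theorem}

Taking $t=t_0$, we see that no sequence of such predictors
has $n\Delta_\epsilon\to0$ in probability at all levels in an interval.
So the rate in Theorem~\ref{thm:limit} is optimal.
Its tail exponent is optimal too:
if $n\Delta_\epsilon\law\Xi$ for the random level $\epsilon$, then
\[
  \Expect\sqrt\Xi=\infty.
\]
Indeed, $\Expect\min(\Xi,t)/\sqrt t\ge c$ for all $t\ge t_0$,
while $\min(\Xi,t)/\sqrt t$ is dominated by $\sqrt\Xi$ and tends to~0.
In particular, the limit theorem of \cite{BV} has no Gaussian analogue at the rate $1/n$
with variance bounded over an interval of levels.

\begin{corollary}\label{cor:concave}
  In the setting of Theorem~\ref{thm:lower},
  fix $\Lambda$ and a compact interval $\mathcal{E}\subset(0,1)$ of positive length.
  There are $K$ and $n_0$ such that, for all $n\ge n_0$
  and all continuous, concave, nondecreasing $\psi:[0,1]\to[0,\infty)$,
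  \[
    \Expect\psi(\Delta^{\rm PRR}_\epsilon)\le K\inf\Expect\psi(\Delta_\epsilon),
  \]
  the infimum being over all conformal and all exactly valid predictors.
  For a fixed $q\in(0,1]$,
  \[
    \inf\bigl(\Expect\Delta_\epsilon^q\bigr)^{1/q}
    \asymp
    \begin{cases}
      n^{-1} & \text{if $q<1/2$},\\
      n^{-1}\ln^2n & \text{if $q=1/2$},\\
      n^{-1/(2q)} & \text{if $q>1/2$}.
    \end{cases}
  \]
\end{corollary}

Thus the familiar rate $n^{-1/2}$ is optimal at $q=1$ and at no smaller $q$.
The case $q=1$ also shows that the gain of PRR on typical objects
costs at most a constant factor in the mean.

\section{Further details of PRR}
\label{sec:details}

With the postulated label $y=\hat y_n+sz$, the standardized residuals are
\begin{equation}\label{eq:move}
  e_n=z,
  \qquad
  e_i=\tilde e_i+\rho_iz
  \quad(i<n),
\end{equation}
where $\rho_i:=R_{in}$ and $\tilde e_i$ does not depend on $y$.
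Since $(R^2)_{nn}\le\lambda R_{nn}$,
\begin{equation}\label{eq:rho}
  \sum_{i<n}\rho_i^2\le\lambda-1.
\end{equation}
Set $v_k:=G^{-1}(k/n)$, with $v_0:=\infty$.
Observation $i$ prefers slot $k$ if and only if $v_k\le|e_i|<v_{k-1}$.
Notice that $v_1\le\sqrt{2\ln n}$.

Let $k(z)$ be the slot that the test observation prefers and $\alpha(z)$ the slot that it takes.
The prediction set is $\{y\mid\alpha(z)>b\}$,
where $b:=\lfloor\epsilon n\rfloor$ for PRR
and $b:=\lfloor\epsilon n+1-\theta\rfloor$ for its smoothed version.
In the latter case we condition on $\theta$.
In both cases $|b-\epsilon n|\le1$.

The observations ahead of the test one in the queue are its \emph{predecessors}.
Let $S$ be the set of $i<n$ such that $x_i$ precedes $x_n$ in the order on the objects, and let $J:=|S|+1$.
If $k(z)\ge2$, the predecessors are the elements of $S$ together with all observations preferring slot~1.
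A \emph{block} is a set $Q$ of consecutive slots.
It is \emph{saturated} if at least $|Q|$ predecessors prefer slots in $Q$.
A \emph{run} is a maximal block of slots occupied by predecessors.
Predecessors, saturation, and runs all depend on $z$.

\begin{lemma}\label{lem:parking}
  For each $z$ the following hold.
  \begin{enumerate}
  \item[(a)]
    Every run is saturated.
  \item[(b)]
    If exactly one of $k(z)$ and $\alpha(z)$ exceeds $b$,
    some run meeting $\{b,b+1\}$ has length at least $|k(z)-b|$.
  \item[(c)]
    Let $t$ be a positive integer with $t<b\le n-t$,
    and suppose that every run meeting $\{b,b+1\}$ is shorter than $t$.
    Let $N_j$ be the number of predecessors preferring slot $b+1-j$,
    let $Z_j:=\sum_{l=1}^j(N_l-1)$,
    and let $d$ be the last maximizer of $Z_j$ over $j\in\{0,\ldots,t\}$.
    Then $d<t$, and $\alpha(z)>b$ if and only if $k(z)>b-d$.
  \end{enumerate}
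\end{lemma}

\begin{proof}
  Once an observation has parked, all slots between the one it prefers and the one it takes,
  both included, are occupied.
  This is so whichever way it moved.
  Hence the occupants of a run prefer slots in that run, which gives (a).
  For (b), if $k(z)\le b<\alpha(z)$, predecessors occupy $k(z),\ldots,b$;
  if $\alpha(z)\le b<k(z)$, they occupy $b+1,\ldots,k(z)$.

  In (c), the predecessors leave a free slot above $b$.
  So neither they nor the test observation can reach a slot at or below $b$ by moving backward.
  Let $b-d'$ be the largest slot not exceeding $b$ that they leave free.
  Then $d'<t$, and $\alpha(z)>b$ if and only if $k(z)>b-d'$.
  For $j<d'$, the occupants of $b-d'+1,\ldots,b-j$ have not passed the free slot,
  and so prefer slots in this block; thus $Z_{d'}\ge Z_j$.
  For $d'<j\le t$, the predecessors preferring $b+1-j,\ldots,b-d'$
  have all parked in this block without filling it; thus $Z_j<Z_{d'}$.
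  Therefore $d'=d$.
\end{proof}

\section{Proof of Theorems~\ref{thm:limit} and~\ref{thm:upper}}
\label{sec:upper}

We first show that long saturated blocks near slot $b$ are unlikely, uniformly in the postulated label.
Both theorems are then deduced from this.

\subsection*{Counting dependent residuals}

We write $\|\cdot\|_4$ for the $L^4$ norm of a random variable.
The following lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
  Let $(V_i)$ be a finite Gaussian vector with positive variances
  whose correlation matrix has norm at most $\Lambda$, and let $\nu\ge\Lambda$.
  \begin{enumerate}
  \item[(a)]
    If $N=|\{i\mid V_i\in A_i\}|$ for Borel sets $A_i$ and $\Expect N\le\nu$,
    then $\|N-\Expect N\|_4\le3\sqrt{\Lambda\nu}$.
  \item[(b)]
    Let each $W_i$ be a function of $V_i$ with a continuous distribution,
    and let $N(v):=|\{i\mid v_*\le W_i<v\}|$ for $v_*\le v\le v^*\le\infty$.
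    If $\Expect N(v^*)\le\nu$, then
    $\bigl\|\sup_v|N(v)-\Expect N(v)|\bigr\|_4\le21\sqrt{\Lambda\nu}$.
  \end{enumerate}
\end{lemma}

\subsection*{Excluding long saturated blocks}

In this subsection the objects and their order are fixed.
We assume only that $(\tilde e_i)_{i<n}$ is Gaussian,
with means $m_i$ and covariance matrix $\Omega$ satisfying, for some $\Lambda\ge1$,
\begin{equation}\label{eq:condition}
  \|\Omega\|\le\Lambda,
  \qquad
  \Omega_{ii}\le1,
  \qquad
  \sum_{i<n}\kappa_i^2\le2\Lambda,
  \quad\text{where }
  \kappa_i:=\sqrt{m_i^2+\rho_i^2+1-\Omega_{ii}}.
\end{equation}
For $1\le t\le n$, let $F_t$ be the event that there exists $z$ for which either
\begin{enumerate}
\item[(i)]
  $k(z)=1$ and $\alpha(z)>b$, or
\item[(ii)]
  $k(z)\ge2$, $z^2\le2n/t$,
  and some saturated block $Q$ meets $\{b,b+1\}$ and has $|Q|\ge\max(t,|k(z)-b|)$.
\end{enumerate}
By parts (a) and (b) of Lemma~\ref{lem:parking}, outside $F_t$ we have
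\begin{equation}\label{eq:agree}
  |k(z)-b|\ge t
  \quad\Longrightarrow\quad
  \bigl(\alpha(z)>b\iff k(z)>b\bigr)
\end{equation}
for all $z$ such that $z^2\le2n/t$ or $k(z)=1$.
If $t\le n/\ln n$, this covers all $z\in\mathbb{R}$, because $v_1^2\le2\ln n$.

\begin{lemma}\label{lem:blocks}
  Suppose that \eqref{eq:condition} holds, $\epsilon\ge\epsilon_0$, and $\eta:=1-J/n>0$.
  Then
  \[
    \Prob(F_t)\le\frac{K\Lambda^2}{\eta^4t^2}
    \qquad(1\le t\le n),
  \]
  where $K$ depends only on $\epsilon_0$.
\end{lemma}

\begin{proof}
  The letter $K$ denotes constants depending only on $\epsilon_0$, which may change from line to line.
  The bound is trivial unless
  \begin{equation}\label{eq:large}
    \eta^2t\ge K_0\Lambda,
  \end{equation}
  where $K_0=K_0(\epsilon_0)$ may be taken as large as we need.
  We assume \eqref{eq:large}; in particular, $n\ge K_0\Lambda$.
  Call $i<n$ \emph{regular} if $\kappa_i\le1/4$.
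  At most $32\Lambda$ indices are irregular.
  The regular $\tilde e_i$ have variances at least $15/16$,
  so Lemma~\ref{lem:moments} applies to them with $2\Lambda$ in place of $\Lambda$.

  \emph{Step 1: remote labels.}
  Suppose (i) holds.
  Then $|z|\ge v_1$, and at least $b$ training observations have $|e_i|\ge|z|$.
  At least $\epsilon n-1-32\Lambda\ge\epsilon n/2$ of them are regular,
  and these have $|\tilde e_i|\ge3v_1/4$ by \eqref{eq:move}.
  Since $n$ is large, the expected number of regular $i$ with $|\tilde e_i|\ge3v_1/4$
  is at most $\epsilon n/4$.
  By Lemma~\ref{lem:moments}(a) with $\nu=n$ and Markov's inequality,
  (i) holds for some $z$ with probability at most $K\Lambda^2/n^2$.

  \emph{Step 2: freezing the postulated label.}
  Fix $L\ge t$ and consider the event that (ii) holds for some $z$ and $Q$ with $L\le|Q|<2L$.
  An observation prefers a slot in $Q$ if and only if $|e_i|\in[v,v')$,
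  for an interval satisfying $G(v)-G(v')=|Q|/n$.
  There are two cases.

  In the \emph{short case}, $L\le\epsilon n/8$.
  The slot $k(z)$ and all slots of $Q$ are within $2L$ of $b$, and $1\notin Q$.
  At $|z|$ and on $[v,v')$ the function $G$ differs from $\epsilon$ by at most $4L/n\le\epsilon/2$.
  As $G^{-1}$ is Lipschitz on $[\epsilon_0/2,1]$,
  the numbers $|z|,v,v'$ lie in $[v_*,v^*]:=[\zeta-r,\zeta+r]$, where $r:=KL/n$.
  Hence $|z-z_0|\le r$ for $z_0=\zeta$ or $z_0=-\zeta$.
  We treat the two signs separately.

  In the \emph{long case}, $L>\epsilon n/8$.
  We set $z_0:=0$, $r:=\sqrt{2n/t}$, and $[v_*,v^*]:=[0,\infty]$.
  Again $|z-z_0|\le r$.

  In both cases the Cauchy--Schwarz inequality, \eqref{eq:condition}, and \eqref{eq:large} give
  \begin{equation}\label{eq:drift}
    r\sum_{i<n}\kappa_i\le r\sqrt{2\Lambda n}\le KL\sqrt{\Lambda/t}\le K\eta L/\sqrt{K_0}.
  \end{equation}
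  For regular $i$ set
  \[
    W_i^\pm:=|\tilde e_i+\rho_iz_0|\pm r|\rho_i|.
  \]
  These variables do not depend on $z$, have densities bounded by~1,
  and satisfy $W_i^-\le|e_i|\le W_i^+$.
  The number of predecessors preferring slots in $Q$ is therefore at most
  $N(v,v')+N_0+32\Lambda$, where
  \[
    N(v,v'):=|\{\text{regular }i\in S\mid W_i^-<v',\ W_i^+\ge v\}|,
  \]
  $N_0:=0$ in the short case,
  and $N_0:=|\{\text{regular }i\mid W_i^+\ge v_1\}|$ in the long case.

  \emph{Step 3: expectations.}
  For regular $i$, the mean and variance of $\tilde e_i+\rho_iz_0$
  differ from $0$ and $1$ by at most $K\kappa_i$.
  Its density is thus within $K\kappa_i$ of $\varphi$, both uniformly and in $L^1$.
  We use the uniform bound in the short case, where $v'-v\le2r$,
  and the $L^1$ bound in the long case, where $r\ge1$.
  Widening $[v,v')$ by $r|\rho_i|$ at each end adds probability at most $2r\kappa_i$, and so
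  \[
    \Prob(W_i^-<v',\ W_i^+\ge v)\le|Q|/n+Kr\kappa_i.
  \]
  In the long case we similarly have $\Prob(W_i^+\ge v_1)\le1/n+Kr\kappa_i$.
  Now $|S|\le(1-\eta)n$ and $\eta L\ge K_0\Lambda$.
  Together with \eqref{eq:drift}, this shows that for large $K_0$
  \[
    \Expect N(v,v')+\Expect N_0+32\Lambda\le(1-\eta)|Q|+\eta L/2\le|Q|-\eta L/2.
  \]
  If $Q$ is saturated, $N(v,v')+N_0$ must exceed its expectation by at least $\eta L/2$.

  \emph{Step 4: fluctuations.}
  With $i$ ranging over the regular elements of $S$,
  \begin{multline*}
    N(v,v')
    =|\{i\mid W_i^-<v_*\le W_i^+\}|\\
    +|\{i\mid v_*\le W_i^-<v'\}|
    -|\{i\mid v_*\le W_i^+<v\}|.
  \end{multline*}
  For all $v,v'\in[v_*,v^*]$, these three counts and $N_0$ have expectations at most $KL$.
  In the short case this is because the densities are bounded and $nr\le KL$,
  and in the long case because $n\le KL$.
  By Lemma~\ref{lem:moments}, the supremum over $v\le v'$
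  of the deviation of $N(v,v')+N_0$ from its expectation
  has $L^4$ norm at most $K\sqrt{\Lambda L}$.
  The event considered in Step~2 therefore has probability at most
  $K(\Lambda L)^2/(\eta L)^4$.
  Summing over $L=t,2t,4t,\ldots$ and adding the bound of Step~1 completes the proof.
\end{proof}

\subsection*{The finite-sample bound}

Under (B) and given the order of the objects,
$m_i=0$ and $\Omega_{ij}=R_{ij}-\rho_i\rho_j$.
By \eqref{eq:rho}, condition \eqref{eq:condition} holds with $\Lambda=\lambda$.
Since $J$ is uniform on $\{1,\ldots,n\}$, Lemma~\ref{lem:blocks} gives, for $1\le t\le n$,
\[
  \Prob(F_t)
  \le\frac1n+\int_0^\infty\min\Bigl(1,\frac{K\lambda^2}{\eta^4t^2}\Bigr)d\eta
  \le K\sqrt{\lambda/t}.
\]
Suppose that $F_t$ does not occur,
and let $y\in\Gamma^\epsilon\triangle B^\epsilon$ be a label covered by \eqref{eq:agree}.
Since $k(z)>b$ is equivalent to $n\beta^y>b$,
either $|k(z)-b|<t$ or $n\beta^y$ lies between $b$ and $\epsilon n$.
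In either case $n|\beta^y-\epsilon|\le t+2\le3t$.
For $t\le n/\ln n$ all labels are covered, and so $n\delta_\epsilon\le3t$.
For any $t\le n$, the labels that are not covered
have predictive probability at most $e^{-n/t}\le t/n$.
As $\beta^y$ is uniform under the predictive distribution, $n\Delta_\epsilon\le7t$.
Theorem~\ref{thm:upper} follows on rescaling $t$ and increasing $K$,
since $n\Delta_\epsilon\le n$ always.

\subsection*{The limit law}

Assume (A1)--(A4) and condition on $w$ and the objects.
Then $(\tilde e_i)$ is Gaussian.
Appendix~\ref{app:computations} shows that $\|\Omega\|\le\lambda$, that $\Omega_{ii}\le1$,
and that, almost surely,
\begin{equation}\label{eq:asymptotic}
  \lambda\to1,
  \qquad
  s\to\sigma,
  \qquad
  \sum_{i<n}\kappa_i^2\to0,
  \qquad
  \max_{i\ne j}|\Omega_{ij}|\to0.
\end{equation}
In particular, \eqref{eq:condition} holds with $\Lambda=2$ for large $n$.
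Let $n\to\infty$ along a subsequence on which $J/n\to u<1$, and fix a positive integer $t$.

For $j=1,\ldots,t$, let $N_j^\pm$ be the number of $i\in S$
preferring slot $b+1-j$ when $z=\pm\zeta$.
For either sign, these $t$ counts converge in law to independent Poisson variables with mean $u$.
Indeed, a joint factorial moment of total order $h$ is a sum,
over ordered $h$-tuples of distinct elements of $S$,
of the probabilities that they prefer prescribed slots.
By \eqref{eq:asymptotic}, the joint density of any $h$ of the variables $\tilde e_i\pm\rho_i\zeta$
is $1+o(1)$ times the standard Gaussian density,
uniformly on bounded sets and over the tuples.
Each probability is thus $(1+o(1))n^{-h}$, and the factorial moment tends to $u^h$.

If $|k(z)-b|<t$, then $z$ is within $O(1/n)$ of $\zeta$ or of $-\zeta$.
Moving from $\pm\zeta$ to such a $z$ can change the $t$ counts
only if some $|\tilde e_i\pm\rho_i\zeta|$ is within $O(|\rho_i|/n)$ of one of $v_{b-t},\ldots,v_b$.
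This has probability $O(\max_i|\rho_i|)=o(1)$.

Let $d^\pm$ be the last maximizer computed from $(N_j^\pm)$ as in Lemma~\ref{lem:parking}(c).
We apply that lemma when $|k(z)-b|<t$, and \eqref{eq:agree} for all other $z$.
Outside an event of probability at most $K(1-u)^{-4}t^{-2}+o(1)$, this gives
\begin{equation}\label{eq:interval}
  \Gamma^\epsilon=(\hat y_n-sv_{b-d^-},\ \hat y_n+sv_{b-d^+}).
\end{equation}

Now let $(Z_j)_{j\ge0}$ be the random walk started at~0
whose steps are Poisson$(u)$ variables minus~1.
It drifts to $-\infty$, so it has a last maximizer $D_u$,
which for large $t$ is also its last maximizer over $\{0,\ldots,t\}$.
Let $\tau_u$ be the time when it first hits $-1$.
Wald's identity gives $\Expect\tau_u=1/(1-u)$.
The hitting time theorem (see, e.g., \cite{HK}) says that
$\Prob(\tau_u=l)=\Prob(Z_l=-1)/l$
for a walk with IID integer steps that are at least $-1$.
Here this equals $e^{-ul}(ul)^{l-1}/l!$.
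Reversing the first $d$ steps, we obtain
\[
  \Prob(D_u=d)=\Prob(\tau_u>d)\Prob(Z_j<0\text{ for all }j\ge1).
\]
Summation over $d$ shows that the last factor is $1/\Expect\tau_u$. Hence
\[
  \Prob(D_u=d)=f_d(u):=(1-u)\sum_{l>d}e^{-ul}\frac{(ul)^{l-1}}{l!}.
\]
This function is continuous on $[0,1)$, since the sum is one minus finitely many continuous terms.

Let $E_{n,d}$ be the event that $\Gamma^\epsilon$ is an interval with $C^*=\hat y_n+sv_{b-d}$.
Letting $t\to\infty$ after $n\to\infty$ in \eqref{eq:interval},
we find that the conditional probability of $E_{n,d}$ tends to $f_d(u)$ along our subsequence.
The subsequence was arbitrary.
So, for each $u_0<1$, the difference between this conditional probability and $f_d(J/n)$,
multiplied by the indicator of $J/n\le u_0$, tends to~0 almost surely.
Since $J$ is uniform on $\{1,\ldots,n\}$,
\[
  \Prob(E_{n,d})\to\int_0^1f_d(u)\,du=\sum_{l>d}\frac{l^{l-2}e^{-l}}{l!},
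\]
where we have used $\frac{d}{du}(u^le^{-ul})=l(1-u)u^{l-1}e^{-ul}$.
These limits sum to~1 over $d$, because $\sum_df_d(u)=1$ for $u<1$.
Finally, on $E_{n,d}$,
\[
  C^*-B^*=s(v_{b-d}-\zeta)=s\,\frac{d+\epsilon n-b}{2\varphi(\zeta)n}+O(s/n^2).
\]
As $s\to\sigma$, this proves Theorem~\ref{thm:limit} for the upper end-point.
The same argument with $d^-$ deals with the lower one.

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:concave}}
\label{sec:lower}

\subsection*{Comparing neighbouring significance levels}

Fix the predictor and $t$.
For a non-random level $\epsilon$ write $\ell(\epsilon):=\Expect\min(n\Delta_\epsilon,t)$.
Under (B) the observations are exchangeable.
Let $\mathcal{F}$ be the $\sigma$-algebra generated by their multiset.
For a window $W=(\epsilon',\epsilon'']\subset(0,1)$ of length at most $t/n$, set
\[
  N_W:=|\{i\le n\mid G(|e_i|)\in W\}|,
  \qquad
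  P_W:=n\Prob(p^{y_n}\in W\mid\mathcal{F}),
\]
the residuals being computed from the true labels.
By exchangeability, $N_W=n\Prob(\beta^{y_n}\in W\mid\mathcal{F})$.
We claim that
\begin{equation}\label{eq:window}
  \Expect(N_W-P_W)^+
  \le n\Prob(\beta^{y_n}\in W,\ p^{y_n}\notin W)
  \le\ell(\epsilon')+\ell(\epsilon'').
\end{equation}
The first inequality follows by conditioning on $\mathcal{F}$.
For the second, condition on the training sequence, the test object, and any randomization.
The event in the middle then has probability at most $t/n$, since $\beta^{y_n}$ is uniform.
It also has probability at most $\Delta_{\epsilon'}+\Delta_{\epsilon''}$,
since it implies disagreement with BRR at one of the two levels.

Take $0<g\le t$ and two adjacent windows in $(0,1)$,
\[
  W':=(\epsilon-g/n,\epsilon],
  \qquad
  W:=(\epsilon,\epsilon+t/n].
\]
For both classes of predictors, almost surely,
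\begin{equation}\label{eq:dichotomy}
  P_{W'}=0\qquad\text{or}\qquad P_W\le t+g.
\end{equation}

For a conformal predictor, $P_W$ is the number of
$p_i:=|\{j\mid\alpha_j\le\alpha_i\}|/n$ that lie in $W$.
At most $\epsilon n+t$ of the $p_i$ are at most $\epsilon+t/n$.
If some $p_i$ lies in $W'$, then at least $np_i>\epsilon n-g$ of them are at most $\epsilon$.
This gives \eqref{eq:dichotomy}.

For an exactly valid predictor we have $P_W=t$,
by the classical completeness argument \cite{Halmos}.
Namely, regard $P_W$ as a function of a multiset of $n$ observations,
defined by averaging over its orderings and over the randomization.
Fix a multiset and take any distribution on its distinct elements.
The expectation of $P_W-t$ under IID sampling is a homogeneous polynomial in the weights of this distribution,
with one monomial for each multiset of size $n$.
It vanishes on the simplex, so all its coefficients vanish.

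Adding \eqref{eq:window} for $W'$ and $W$ and using \eqref{eq:dichotomy}, we obtain
\begin{equation}\label{eq:three}
  \ell(\epsilon-g/n)+2\ell(\epsilon)+\ell(\epsilon+t/n)
  \ge\Expect\min\bigl(N_{W'},(N_W-t-g)^+\bigr).
\end{equation}

\subsection*{Proof proper}

Let $\Lambda\le t\le n/4$, $g:=\sqrt t/(208\Lambda)$, and $V:=N_W-t$, so that $\Expect V=0$.
The indicator of $G(|e_i|)\in W$ is an even function of $e_i$,
so its coefficients $\gamma_j$ in the orthonormal Hermite basis vanish for odd $j$.
The covariance of the indicators for $i$ and $i'$ is $\sum_{j\ge1}\gamma_j^2R_{ii'}^j$,
which is therefore nonnegative.
Hence $\Expect V^2\ge t(1-t/n)\ge t/2$.
By Lemma~\ref{lem:moments}(a), $\|V\|_4\le3\sqrt{\Lambda t}$.
H\"older's inequality now gives
\[
  \Expect V^+=\frac12\Expect|V|
  \ge\frac{(\Expect V^2)^{3/2}}{2(\Expect V^4)^{1/2}}
  \ge\frac{\sqrt t}{52\Lambda}=4g.
\]
On the other hand, $\Expect V^+\le2g+(\Expect V^2)^{1/2}\Prob(V\ge2g)^{1/2}$. Thus
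\[
  \Prob(V\ge2g)\ge\frac{4g^2}{9\Lambda t}=:c_1,
\]
where $c_1>0$ depends only on $\Lambda$.
If $g\ge\Lambda$, another application of Lemma~\ref{lem:moments}(a)
shows that the right-hand side of \eqref{eq:three} is at least
\[
  g\Prob(V\ge2g)-\Expect|N_{W'}-g|\ge c_1g-3\sqrt{\Lambda g}.
\]
For a suitable $t_0=t_0(\Lambda)$ and all $t\ge t_0$, this is at least $c_1g/2$.

If $t\le n|\mathcal{E}|/4$, all three levels in \eqref{eq:three} lie in $\mathcal{E}$
for a set of $\epsilon$ of measure at least $|\mathcal{E}|/2$.
Integrating over this set yields
$4\int_{\mathcal{E}}\ell(\epsilon)\,d\epsilon\ge c_1g|\mathcal{E}|/4$.
This proves Theorem~\ref{thm:lower}.

\subsection*{Concave loss functions}

Let $h(t):=\min(t,\sqrt t,\sqrt n)$ for $t>0$, and let $\epsilon$ be uniform on $\mathcal{E}$.
Integrating the tail bound of Theorem~\ref{thm:upper} and using $\Delta_\epsilon\le1$,
we get $\Expect\min(n\Delta^{\rm PRR}_\epsilon,t)\le Kh(t)$.

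For any predictor covered by Theorem~\ref{thm:lower} and any $n\ge4t_0/|\mathcal{E}|$,
we have $\Expect\min(n\Delta_\epsilon,t)\ge c'h(t)$, where $c'=c'(\Lambda,\mathcal{E})>0$.
For $t<t_0$ this follows from $\min(x,t)\ge(t/t_0)\min(x,t_0)$,
and for $t>n|\mathcal{E}|/4$ from monotonicity in $t$.

Every $\psi$ in Corollary~\ref{cor:concave} has the form
$\psi(x)=\psi(0)+\int_{(0,1]}\min(x,r)\,\mu(dr)$ for a nonnegative measure $\mu$.
This gives the first claim.
The second follows from
\[
  x^q=q(1-q)\int_0^\infty\min(x,t)\,t^{q-2}\,dt
\]
when $q<1$, since $\int_0^\infty h(t)t^{q-2}dt$ is of order $1$, $\ln n$, or $n^{q-1/2}$ in the three cases.
When $q=1$ it follows on taking $t=n$.

\section{Conclusion}

Conformalizing Bayesian ridge regression need move a typical prediction interval
only by an amount of order $1/n$.
The discrepancy of order $n^{-1/2}$ that is present in the mean then appears as a heavy tail.
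PRR is meant to mark this limit, and we do not propose it as a replacement for CRR.
The last objects in its queue can receive very poor prediction sets, even empty ones.
Like BRR, and unlike CRR, it uses $\sigma$;
when the Gaussian model is wrong it remains valid, but we make no claim about its efficiency.
Its prediction sets are intervals with probability tending to one,
which is weaker than the almost sure statement in \cite{BV}.

Our lower bound compares neighbouring significance levels.
It says nothing about a predictor tuned to a single level,
or about conservatively valid predictors that are not conformal.
It would be interesting to find the best constant in Theorem~\ref{thm:lower},
and to know whether the rate $1/n$ can be attained
by a conformal predictor that outputs intervals for all data.

\appendix
\section{Various computations}
\label{app:computations}

\subsection*{The bounds \eqref{eq:lambda}}

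We have $\lambda\ge1$ because $R_{ii}=1$, and $\lambda\le1/\min_iM_{ii}$ because $\|M\|\le1$.
For a positive definite matrix, $1/M_{ii}\le(M^{-1})_{ii}$,
and here $(M^{-1})_{ii}=1+\|x_i\|^2/a$.

The trace of $I_n-M$ is at most $p$, so at most $2p$ indices have $M_{ii}<1/2$.
The principal submatrix of $R$ on these indices has trace, and hence norm, at most $2p$.
The principal submatrix on the other indices has norm at most~2.
The norm of a positive semidefinite matrix is at most
the sum of the norms of two complementary principal submatrices.
Hence $\lambda\le2p+2$.

\subsection*{The limits \eqref{eq:asymptotic}}

By (A1), (A2), and the strong law of large numbers, almost surely
$X'X/n$ converges to an invertible matrix and $\max_{i\le n}\|x_i\|^2=o(n)$.
Therefore $\min_iM_{ii}\to1$, which gives $\lambda\to1$ and $s\to\sigma$.
Considering $2\times2$ principal submatrices shows that $|R_{ij}|\le\lambda-1$ for $i\ne j$.

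By \eqref{eq:move}, $\tilde e=AY$, where
\[
  A:=\sigma^{-1}\,[\,I_{n-1},\,-\rho\,]\,\mathrm{diag}(M_{ii})^{-1/2}M.
\]
Since $MX=aX(X'X+aI_p)^{-1}$ has norm $O(n^{-1/2})$, so does $U:=AX$.
Computing the covariance matrix of $\tilde e$ under the Bayesian model in two ways gives the identity
\[
  (R_{ij}-\rho_i\rho_j)_{i,j<n}=\sigma^2AA'+(\sigma^2/a)UU'.
\]
Given $w$ and the objects, $\tilde e$ has mean $Uw$ and covariance matrix $\Omega=\sigma^2AA'$.
It follows that $\|\Omega\|\le\lambda$, $\Omega_{ii}\le1$, and $\max_{i\ne j}|\Omega_{ij}|\to0$.
Finally, by \eqref{eq:rho} and because $U$ has $p$ columns,
\[
  \sum_{i<n}\kappa_i^2=\|Uw\|^2+2\sum_{i<n}\rho_i^2+\frac{\sigma^2}{a}\,\mathrm{tr}(UU')\to0.
\]

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

We use the following case of Theorem~1(i) of Chen, Dafnis, and Paouris \cite{CDP},
which is a form of the Brascamp--Lieb inequality.
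If a centred Gaussian vector $(V_i)$ has covariance matrix $T$
and $\Lambda\,\mathrm{diag}(T_{ii})-T$ is positive semidefinite,
then for all nonnegative measurable $f_i$
\[
  \Expect\prod_if_i(V_i)\le\prod_i\bigl(\Expect f_i(V_i)^\Lambda\bigr)^{1/\Lambda}.
\]
The condition on $T$ says that the correlation matrix has norm at most $\Lambda$.
Nonzero means can be absorbed into the $f_i$.

For (a), take $f_i:=\exp(\omega1_{A_i})$ with $\omega:=\pm(\Lambda\nu)^{-1/2}$,
so that $|\Lambda\omega|\le1$. We obtain
\[
  \Expect e^{\omega(N-\Expect N)}
  \le\exp\Bigl(\frac{\Expect N}{\Lambda}\bigl(e^{\Lambda\omega}-1-\Lambda\omega\bigr)\Bigr)
  \le\exp(\nu\Lambda\omega^2)=e.
\]
Since $x^4\le24\cosh x$ and $24e<3^4$, part (a) follows.

Part (b) is a standard chaining argument.
Choose an integer $m\ge0$ with $\Lambda\le2^{-m}\nu<2\Lambda$.
By continuity, there are nested partitions of $[v_*,v^*)$ into $2^j$ intervals, $j=0,\ldots,m$,
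such that the expected number of $W_i$ in each interval of level $j$ is at most $2^{-j}\nu$.
By (a), the largest absolute deviation of these $2^j$ counts from their expectations
has $L^4$ norm at most
\[
  2^{j/4}\cdot3\sqrt{\Lambda2^{-j}\nu}=3\cdot2^{-j/4}\sqrt{\Lambda\nu}.
\]
An initial segment ending at a point of the finest partition
is a disjoint union of at most one interval from each level.
Any other initial segment lies between two such segments
whose expected counts differ by at most $2^{-m}\nu\le2\sqrt{\Lambda\nu}$.
Therefore
\[
  \Bigl\|\sup_v|N(v)-\Expect N(v)|\Bigr\|_4
  \le\Bigl(2+\frac{3}{1-2^{-1/4}}\Bigr)\sqrt{\Lambda\nu}
  \le21\sqrt{\Lambda\nu}.
\]

\end{document}
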